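# Kindling: The Computational Limits of Weak Supervision for Rare Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hand labels are especially costly when the class of interest is rare. Weak supervision replaces them with the votes of labeling functions (LFs), and methods such as Firebolt learn even the class balance from these votes. We determine how much unlabeled data an *efficient* method needs, for every profile of qualities of conditionally independent, better-than-random LFs. The answer is set by a cascade in which LFs already recognized as useful expose weaker ones. We present Kindling, a polynomial-time algorithm that runs this cascade. If the cascade ignites, Kindling labels almost perfectly and learns the class balance at the supervised rate. If it stalls, Kindling attains an explicit slower rate. Under a partite planted clique conjecture, we prove matching lower bounds for every profile, up to logarithmic factors in the sample size and an arbitrarily small polynomial factor in LF quality. After a stall, no polynomial-time method improves the rate or labels better than chance. Efficient methods can need the square of the sample size that suffices for exhaustive search.

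## 1 INTRODUCTION

Weak supervision builds training sets by combining heuristic labeling functions (Ratner et al., 2016; Fu et al., 2020). Many systems ask the user for the class balance, which is hard to guess when positives are rare. Firebolt (Kuang et al., 2022) estimates it from the two-way and three-way covariances of the votes, following Parisi et al. (2014) and Jaffe et al. (2015). It assumes that every LF is better than random, and it accepts LFs that only vote positive or abstain.

The cost of doing without labels is less well understood. With $p$ LFs and $n$ examples, Firebolt's error bound scales as $p^5/\sqrt n$ and deteriorates with the smallest covariance, so the worst LFs control it. Its analysis points to the concentration of the covariance tensor as the obstacle. We show that there is also a computational obstacle, and we locate it for an arbitrary collection of LF qualities.

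Our contributions are the following.

- We present Kindling, a polynomial-time algorithm that needs neither the class balance nor the LF qualities. Its error is an explicit function of these quantities (Theorem 1).
- We prove matching lower bounds for class balance and for labeling, for every quality profile (Theorems 2 and 3). They apply to all polynomial-time algorithms and are conditional on Conjecture 1.
- We give a reduction that removes the efficiently learnable part of a label model and hides a planted clique in the remainder. It works with unequal LFs, with partly identifiable LFs, and when the rare class is easy to detect.

The closest earlier reductions treat signals whose useful coordinates all have one size (Brennan and Bresler, 2020; Bresler and Jiang, 2023). Related work and all proofs are in the appendix.

## 2 BACKGROUND

### 2.1 Labeling Functions

The unobserved label is $y\in\{-1,1\}$. LF $j$ either votes positive ($\lambda_j=1$) or abstains ($\lambda_j=0$). Any binary LF can be encoded this way.

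**Definition 1.** The *edge* of LF $j$ is
$$e_j=\mathrm P(\lambda_j=1\mid y=1)-\mathrm P(\lambda_j=1\mid y=-1).$$
Its balanced accuracy is $(1+e_j)/2$, so it is better than random exactly when $e_j>0$.

### 2.2 Planted Cliques in a Nutshell

Consider a binary matrix whose rows form $K_1$ known parts of size $U_1$ and whose columns form $K_2$ known parts of size $U_2$. In a *null* instance, the entries are independent fair bits. A *planted* instance additionally selects one uniformly random row or column from each part, independently. All entries at a selected row and a selected column are set to one.

**Conjecture 1.** Fix $c\in(0,1)$. If $N^c\le K_i$ and $K_iN^c\le U_i\le N^{1/c}$ for $i=1,2$, then every randomized $\mathrm{poly}(N)$-time test distinguishes the two cases with advantage $o(1)$.

This is the usual square-root barrier for planted cliques. It follows from the $k$-partite hypergraph planted clique conjecture of Brennan and Bresler (2020); see Appendix B.3. As in that literature, reductions may use real arithmetic and Gaussian samples. Sequences of parameters are assumed computable in polynomial time.

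## 3 WEAK SUPERVISION WITH KINDLING

### 3.1 Label Model

**Problem Formulation.** We observe independent copies of $\lambda\in\{0,1\}^p$, whose coordinates are independent given $y$. The class balance is $\rho^*=\mathrm P(y=1)$. The *relative error* of an estimate $\hat\rho$ is $|\hat\rho-\rho^*|/\rho^*$.

A *profile* is a sequence $1\ge d_1\ge\dots\ge d_p>0$. Let $\mathcal M(\rho,d)$ be the set of models with $\rho^*\in[\rho,2\rho]$ whose $j$th largest edge is at least $d_j$ for every $j$. The order of the LFs and their firing rates are otherwise arbitrary.

**Assumptions.** Throughout, $p\ge3$, $\rho\le1/8$, and $n\rho\ge1$. We write $N=np$ and $L=\log N$, and take $N$ large. The notation $\tilde O$ hides powers of $L$.

**Sources.** A *source* is a nonnegative unit vector $w\in\mathbb R^p$. Its *score* is $w^\top\lambda$ and its *strength* is $\sigma(w)=w^\top e$. Put $v=\rho^*(1-\rho^*)$. For three sources with disjoint supports, the covariances and the joint third central moment of the scores are
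$$C_{gh}=v\,\sigma(w_g)\sigma(w_h),\qquad T=v(1-2\rho^*)\,\sigma(w_1)\sigma(w_2)\sigma(w_3).\tag{1}$$
Consequently,
$$Q:=\frac{T^2}{C_{12}C_{13}C_{23}}=\frac1v-4,\qquad \rho^*=\frac12\left(1-\sqrt{\frac{Q}{Q+4}}\right).\tag{2}$$
These are the triplet identities of Jaffe et al. (2015) and Kuang et al. (2022), applied to weighted votes.

### 3.2 Learning the Label Model

Kindling grows three sources and then applies (2). A *gap* is a distance greater than $2L$ between consecutive sorted scores of one source on one batch.

**Algorithm 1** Kindling

**Input:** $\lceil L\rceil+1$ batches, each with $n_0=\lceil nL^{16}\rceil$ unlabeled examples. Set $\zeta=L^{-3}n^{-1/2}$.

1. Draw $\lceil L^2\rceil$ independent uniform assignments of the LFs to groups $J_1,J_2,J_3$, discarding any with an empty group. For each assignment, initialize pool $g$ with the coordinate vectors of $J_g$ and the normalized indicator of $J_g$.
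2. For each batch:
   - (a) If a pooled source has a gap, stop and return the fraction of scores above it.
   - (b) Unless this is the last batch, do the following for each assignment and each $g$. For every source $w$ in the other two pools, form the vector $c(w)$ of sample covariances between $w^\top\lambda$ and $\lambda_j$, for $j\in J_g$. Set entries below $2\zeta$ to zero. Normalize the longest nonzero $c(w)$, if any, and add it to pool $g$ for later batches.
3. Among triples drawn from the three pools of one assignment, choose the one with the largest sample value of $T$ on the last batch. Return (2), evaluated at its sample moments.

### 3.3 Inference

If Kindling stops at a gap, it also returns the classifier that thresholds that source at the midpoint of the gap.

## 4 THEORY

The following quantities describe the cascade:
$$s=\frac1{\sqrt p}\sum_{j=3}^p d_j,\qquad E_g(i)=s^2+\sum_{j=g}^i d_j^2\quad(g=1,2,3).$$
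Empty sums are zero. Unweighted vote counts supply strength of order $s$. Once the best $i$ LFs have been found, one can form three disjoint sources with squared strengths of order $E_1(i),E_2(i),E_3(i)$.

**Definition 2.** The *reach* of $(n,\rho,d)$ is the largest $m\in\{1,\dots,p\}$ such that
$$n\rho^2d_i^2E_1(i)\ge1\quad\text{for all }2\le i\le m.$$
The triple $(n,\rho,d)$ *ignites* if $E_1(m)>L^3$ and *stalls* otherwise. Set
$$\varepsilon^*=\begin{cases}(n\rho)^{-1/2}&\text{if it ignites},\\[2pt] \max\Big\{(n\rho)^{-1/2},\ \big(n\rho^2E_1(m)E_2(m)E_3(m)\big)^{-1/2}\Big\}&\text{if it stalls.}\end{cases}$$

The rate $(n\rho)^{-1/2}$ is that of counting the positives among $n$ labeled examples.

**Class Balance Estimation Error.**

**Theorem 1.** *Kindling uses $\tilde O(n)$ examples and $\mathrm{poly}(N)$ time. Suppose $\varepsilon^*\le1$. On every model in $\mathcal M(\rho,d)$, the following holds with probability at least $1-1/N$. The relative error is at most $\varepsilon^*$. If $(n,\rho,d)$ ignites, Kindling also returns a classifier with sensitivity and specificity at least $1-1/N$.*

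**Theorem 2.** *Assume Conjecture 1 and fix $\eta\in(0,1/2)$. Take any sequence of triples $(n,\rho,d)$ with $N\to\infty$, and any polynomial-time estimator using $n$ examples. For all large $N$, there is a model in $\mathcal M(\rho,N^{-\eta}d)$ on which the relative error is at least $\min\{1,\varepsilon^*\}/16$ with probability at least $1/3$.*

**Labeling Error.** The same cascade decides whether useful labels can be produced at all.

**Theorem 3.** *Assume Conjecture 1 and fix $\eta\in(0,1/2)$. Take any sequence of stalling triples with $N\to\infty$. Every polynomial-time learner that maps $n$ examples to a polynomial-time classifier has expected balanced accuracy at most $1/2+o(1)$ on some model in $\mathcal M(\rho,N^{-\eta}d)$. This holds even if the learner is told $\rho^*$.*

The lower bounds allow algorithms tailored to $(\rho,d)$, whereas Kindling knows neither. When $d_1\le N^{-\eta}$, applying them to the profile $N^\eta d$ gives bounds for $\mathcal M(\rho,d)$ itself.

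The difficulty in proving them is that the data need not resemble noise. Vote counts reveal a little about the labels, which reveals a little about the LFs, and so on. Our reduction generates this information explicitly for a bounded number of rounds. After a stall, the rounds shrink geometrically. The remaining uncertainty is independent across examples and LFs, and a planted clique can supply it.

## 5 CASE STUDIES

Let $k\ge3$ LFs have $d_j=\delta$ and the rest have $d_j=\delta/p$. Suppose $k\delta^2>L^3$ and $s\le1$. Then $s\asymp k\delta/\sqrt p$, and the best weighted vote is nearly perfect. Exhaustive search finds a nearly perfect classifier from $\tilde O(1/(\rho\delta^2))$ examples (Proposition 1). The reach jumps from $1$ to at least $k$ at
$$n_c=\frac1{\rho^2\delta^2(s^2+2\delta^2)}.$$

**A Quadratic Gap.** If $p\ge k^2$, then $s\le\delta$ and $\varepsilon^*\ge1$ for $n<n_c$. Here $n_c\asymp(\rho\delta^2)^{-2}$, the square of the exhaustive-search requirement.

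**Class Balance Without Labels.** If $s^4\gg\delta^2$, class balance becomes efficiently learnable at $n\approx\rho^{-2}s^{-6}$, before $n_c$. For example, let $B\to\infty$ and take $p=B^{10}$, $k=B^7$, $\delta=B^{-3}$, and $\rho=B^{-6}$.

| Task | Sample size, up to $B^{o(1)}$ |
|---|---|
| Class balance and labels, by exhaustive search | at most $B^{12}$ |
| Detecting the class, by the covariance of two vote counts | at most $B^{16}$ |
| Class balance, in polynomial time | $B^{18}$ |
| Labels, in polynomial time | $B^{20}$ |

The last two exponents are exact under Conjecture 1.

**A Long Cascade.** Now let $d_j=\delta j^{-1/4}$ for $j\le k$, with $\delta^2\sqrt k>L^3$. Then $d_i^2E_1(i)\ge i\,d_i^4=\delta^4$ for $i\le k$, so $n\ge\rho^{-2}\delta^{-4}$ ignites for every $p$. Enough data to see the best pair is enough to label almost perfectly. This is so even though a typical useful LF may have covariance far below the sampling noise with every other single LF.

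## 6 CONCLUSION

For conditionally independent LFs, one cascade describes what efficient weak supervision achieves at every quality profile. Kindling attains the resulting rates. Under Conjecture 1, and up to the stated slack, no other polynomial-time method does better.

# Appendix

Appendix A covers related work. Appendix B treats the gap test, exhaustive search, and the hardness assumption. Appendix C proves the theorems, and Appendix D discusses limitations.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(L^2)}$. This property survives a union bound over $N^{O(1)}$ events.

## A Related Work

**Comparison to Label Models.** The conditionally independent model is due to Dawid and Skene (1979). Spectral, iterative, and moment estimators for it were analyzed by Karger et al. (2011), Jaffe et al. (2015), Zhang et al. (2016), and Bonald and Combes (2017). Singer et al. (2026) study minority-class detection with item difficulties. Optimality statements in this literature are statistical, whereas ours concern polynomial time. Firebolt also handles a known dependency graph, which we do not.

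**Comparison to Iterative Thresholding.** Kindling's update is a thresholded power iteration, as in sparse PCA (Ma, 2013). The benefit of starting from a large coordinate also appears in sparse phase retrieval (Wu and Rebeschini, 2021). We combine these ideas with vote counts and triplets, and show that the point at which the iteration stalls is a computational barrier.

**Comparison to Average-Case Reductions.** Planted clique reductions in statistics go back to Berthet and Rigollet (2013) and Ma and Wu (2015). We borrow Gaussianization and noise splitting from Ma and Wu (2015) and Brennan et al. (2018).

Multiplying a partite instance by design matrices and then restoring isotropic noise is the Bernoulli rotation technique of Brennan and Bresler (2020). Their imbalanced sparse Gaussian mixtures already give essentially our first case study. Bresler and Jiang (2023) use random designs to prove hardness of recovery where detection is easy. Schramm and Wein (2022) and Rush et al. (2023) prove related recovery and planted-versus-planted bounds for low-degree polynomials.

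Our addition is the decomposition in Appendix C.4, combined with designs drawn from posteriors. Alternating between row and column observations is inspired by the analysis of message passing (Bayati and Montanari, 2011; Bolthausen, 2014).

## B Extended Methodological Results

### B.1 The Gap Test

The *noise* of a score is $w^\top\lambda-\mathbb E[w^\top\lambda\mid y]$. The two class means of the score differ by $\sigma(w)\ge0$. By Hoeffding's inequality, each tail of the noise beyond $t$ has conditional probability at most $e^{-2t^2}$.

**Lemma 1.** *Fix $N^{O(1)}$ sources and draw a fresh batch. W.o.p.:*

1. *The fraction of positives has relative error at most $\frac12(n\rho)^{-1/2}$.*
2. *Every source of strength greater than $4L$ has a gap.*
3. *Every gap has exactly the positives above it. Its midpoint classifier has sensitivity and specificity at least $1-e^{-L^2/2}$.*

*Proof.* Part 1 is a Chernoff bound, and it implies that both classes occur. W.o.p. every noise value in the batch has magnitude at most $L/2$. This gives part 2. It also shows that a gap cannot split a class or have the negatives above it. The midpoint lies between the class means, at distance at least $L/2$ from each. The tail bound now gives part 3. ∎

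### B.2 Exhaustive Search

**Proposition 1.** *Suppose $kd_k^2\ge81L^2$ and $n\rho\ge k$ for some $k$. Given $k$, an algorithm with two batches and time $p^k\,\mathrm{poly}(N)$ attains, w.o.p. on every model in $\mathcal M(\rho,d)$, relative error at most $(n\rho)^{-1/2}$ and sensitivity and specificity at least $1-1/N$.*

*Proof.* Consider the normalized indicators of all $k$-sets. On the first batch, choose the one with the most scores at least $7L$ above its median. Apply the gap test to it on the second batch.

Call an example an outlier for a source if its noise exceeds $L$ in magnitude. Except with probability $p^k(2n_0e^{-2L^2})^k$, every candidate has fewer than $k$ outliers. By Lemma 1, the number of positives lies between $3k$ and $3n_0/8$. Hence every median is within $L$ of the negative class mean.

The best $k$ LFs give strength at least $9L$, so their count is at least $2k$. The chosen source therefore has a non-outlier at least $6L$ above its negative class mean. Its strength is thus at least $5L$, and Lemma 1 applies. ∎

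In Section 5, this is used with $\lceil81L^2/\delta^2\rceil$ of the useful LFs.

### B.3 The Hardness Assumption

Fix $r\ge3$ and take a random $r$-uniform hypergraph of density $1/2$ on $K$ parts of size $U$, where $K=o(U)$. The $k$-partite hypergraph conjecture says that planting a clique on one random vertex per part cannot be detected with nonvanishing advantage in polynomial time.

To derive Conjecture 1, put $b=c^2/4$, $K_0=\lceil N^b\rceil$, and $U=\lceil K_0^{1+b}\rceil$. Let $r_i$ be least with $K_0^{r_i}\ge K_i$. These integers are bounded, so we may pass to a subsequence on which they are constant.

Take $r=r_1+r_2$ and $K=rK_0$, and split the parts into $r$ equal groups. Index rows by choices of one vertex from each of the first $r_1$ groups, and columns by choices from the other groups. Hyperedge indicators then form a matrix with $K_0^{r_i}$ parts on side $i$. Each part has size $U^{r_i}\le K_iN^c$ and, in the planted case, exactly one planted tuple. Delete surplus parts, pad the others with fair bits, and permute within each part. This produces the two distributions of Section 2.2.

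## C Extended Theoretical Results

### C.1 Auxiliary Lemmas

**Lemma 2** (Gaussianization; Ma and Wu, 2015; Brennan et al., 2018). *A polynomial-time randomized map sends the bit $1$ to $\mathcal N(1/L,1)$ and a fair bit to $\mathcal N(0,1)$, up to total variation $e^{-\Omega(L^2)}$.*

*Proof.* Let $\phi_a$ be the density of $\mathcal N(a,1)$. On input $1$, sample from $\phi_{1/L}$. On input $0$, sample from the normalized positive part of $2\phi_0-\phi_{1/L}$, by rejection from $\phi_0$. The negative part is supported above $L\log2$ and has mass $e^{-\Omega(L^2)}$. ∎

**Lemma 3** (Tilting). *Suppose $\mathbb EW^2\le u$ and $|f(W)|\le c|W|\le1$ almost surely. Reweighting the law of $W$ by $e^{f(W)}$ changes its mean by at most $6cu$, and the new second moment is at most $e^2u$.*

*Proof.* The mean changes by $\mathrm{Cov}(W,e^f-1)/\mathbb Ee^f$. Apply Cauchy–Schwarz, $|e^f-1|\le2|f|$, and $e^{-1}\le e^f\le e$. ∎

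**Lemma 4** (Matrix Bernstein; Tropp, 2012, Theorem 1.6). *Let $A$ be an $a\times b$ matrix with independent centered entries, of variance at most $u$ and magnitude at most $D$. Then*
$$\mathrm P(\|A\|\ge t)\le(a+b)\exp\left(-\frac{t^2/2}{u\max\{a,b\}+Dt/3}\right).$$

### C.2 Proof of Theorem 1

The sample and time bounds are immediate. Number the LFs so that $e_1\ge\dots\ge e_p$. Then $e_j\ge d_j$ and $v\ge3\rho/4$.

If Kindling stops at a gap, Lemma 1 gives both conclusions. Suppose it never does. By the same lemma, every pooled source then has strength at most $4L$.

**Bounding the Sample Moments.** Pooled sources are independent of the current batch. A source of strength at most $4L$ has a centered score that is always bounded by $\sqrt p$, and bounded by $5L$ except with probability $2e^{-2L^2}$. Clip these scores at $5L$ and apply Hoeffding's inequality. W.o.p., all sample covariances and third central moments used by the algorithm have error $O(L^4/\sqrt{n_0})\le\zeta$.

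**Finding a Good Assignment.** Call an assignment *good* if, for each $g$, we have $g\in J_g$ and
$$|J_g\cap\{1,\dots,i\}|\ge c_0(i-g+1)\quad\text{for all }g\le i\le p.$$
By Chernoff and union bounds, there is a constant $i_0\ge4$ such that, with probability at least $1/2$, each group contains at least $i/4$ elements of $\{4,\dots,i\}$ for all $i\ge i_0$. So with $c_0=1/i_0$, an assignment is good with probability at least $1/54$. W.o.p. one of ours is good, and we fix it.

Summation by parts gives, for every nonincreasing $f\ge0$,
$$\sum_{j\in J_g,\ j\le i}f_j\ge c_0\sum_{j=g}^if_j.\tag{3}$$
In particular, each group indicator has strength at least $c_0s$. Put $c_1=c_0^2/162$.

**Analyzing One Update.** Let $2\le i\le m$. We claim that if one of the other two pools has a source with $\sigma^2\ge c_1E_1(i)/8$, then after the update pool $g$ has a source with $\sigma^2\ge c_1E_g(i)$.

By (1), the population value of entry $j$ of $c(w)$ is $v\sigma(w)e_j$. Entries with population value at least $3\zeta$ survive. Every surviving entry is between $2/3$ and $2$ times its population value. Let $D(w)$ be the sum of $e_j^2$ over the surviving entries. When $c(w)\ne0$,
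$$\tfrac23v\sigma(w)\sqrt{D(w)}\le\|c(w)\|\le2v\sigma(w)\sqrt{D(w)},\qquad \sigma\!\left(\frac{c(w)}{\|c(w)\|}\right)^2\ge\frac{D(w)}9.$$

Let $w^\circ$ be the strongest source in the other two pools. The source $\hat w$ maximizing $\|c(w)\|$ satisfies $D(\hat w)\ge D(w^\circ)/9$. The added source therefore has $\sigma^2\ge D(w^\circ)/81$.

For $j\in J_g$ with $j\le i$, the definition of reach gives
$$v\sigma(w^\circ)e_j\ge\tfrac34\rho\,d_i\sqrt{c_1E_1(i)/8}=\Omega(n^{-1/2})\ge3\zeta.$$
Thus (3) yields $D(w^\circ)\ge c_0\sum_{j=g}^id_j^2$. The better of the added source and the group indicator proves the claim.

**Running the Cascade.** We maintain an index $i\le m$ such that each pool $g$ has a source with $\sigma^2\ge c_1E_g(i)$. The initial pools satisfy this with $i=1$.

Put $W=E_1(i)$, and let $i'\le m$ be largest with $E_1(i')\le4W$. One update establishes the invariant at $i'$:

- For $g=2,3$, apply the claim using pool 1.
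- For $g=1$ with $d_1^2\ge W/2$, the coordinate vector of LF 1 suffices.
- For $g=1$ with $d_1^2<W/2$, we have $E_2(i)\ge W/2$, so apply the claim using pool 2.

If $i'<m$, then $E_1(i')>4W-d_1^2\ge3W$. Since $E_1(p)\le pE_1(1)$, the index equals $m$ after $\lceil L\rceil$ updates.

**Assembling the Bound.** If the triple ignites, pool 1 now has a source with $\sigma^2>c_1L^3>16L^2$. This contradicts the absence of a gap.

If it stalls, some triple of sources has
$$T=\Omega\Big(\rho\sqrt{E_1(m)E_2(m)E_3(m)}\Big)=\Omega\big(1/(\varepsilon^*\sqrt n)\big).$$
The selected triple loses at most $2\zeta$, so it obeys the same bound. By (1), each of its covariances is at least $T/(4L)$. All four moments, and hence $Q$ and $v=1/(Q+4)$, are estimated with relative error $O(\varepsilon^*L^{-2})$. Since $\rho^*\le1/4$, the same is true of $\rho^*$. ∎

### C.3 The Hard Label Models

Fix a stalling triple with reach $m$, and write $x=n\rho^2$. Constants may now depend on $\eta$. Fix $\varepsilon\in[0,1]$ with
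$$\varepsilon^2xE_1(m)E_2(m)E_3(m)\le1.\tag{4}$$
Put $\delta=d_{m+1}$, or $\delta=0$ if $m=p$, and let $F_g=E_g(m)+\delta^2$. Then
$$\delta^2\le F_3\le F_2\le F_1\le2L^3,\qquad x\delta^2F_1\le1,\qquad\varepsilon^2xF_1F_2F_3=\tilde O(1).\tag{5}$$
The middle bound is the maximality of $m$. The last follows from (4) and $F_1F_2F_3\le E_1(m)E_2(m)E_3(m)+3\delta^2F_1^2$.

**Choosing the Qualities.** Let $h=\lceil L^2\rceil$. Put $q=0$ if $p-m\le2h$, and $q=p-m-h$ otherwise. Call the first $p-q$ LFs *visible* and the last $q$ *hidden*. Statements about hidden LFs are vacuous when $q=0$.

Set $d'_j=d_j$ for $j\le m$, and $d'_j=\delta$ for the other visible LFs. For each hidden LF independently, set $d'_j=d_I$, where $I$ is uniform on $\{m+3,\dots,m+2+\lceil q/2\rceil\}$.

**Lemma 5.** *W.o.p. the decreasing rearrangement of $d'$ dominates $d$. Moreover, $q(\mathbb Ed_I)^2\le16F_3$.*

*Proof.* Assume $q>0$. For each $r\le p-m$, we need $r$ indices $j>m$ with $d'_j\ge d_{m+r}$. The visible LFs suffice if $r\le h$. All indices qualify if $r-2\ge\lceil q/2\rceil$. Otherwise, the number of hidden LFs with $I\le m+r$ is binomial with mean at least $\frac32(r-2)$. It is at least $r-2$ w.o.p., and the visible LFs supply two more.

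If $q\ge p/4$, the bound on the mean follows from $\mathbb Ed_I\le2s\sqrt p/q$. Otherwise $m>2q$, because $h\le q$. Then $q\delta^2\le\sum_{j=3}^md_j^2\le F_3$. ∎

**Choosing the Votes.** Hypothesis $k\in\{0,1\}$ has class balance $\rho_k=(1+k\varepsilon)\rho$. Standardize the labels as
$$\xi_i=\frac{\mathbf 1\{y_i=1\}-\rho_k}{\sqrt{\rho_k(1-\rho_k)}}\in\{M_k,-1/M_k\},\qquad M_k=\sqrt{\frac{1-\rho_k}{\rho_k}}.$$
With $M=\rho^{-1/2}$, we have $1\le M_k\le M$ and $|M_0-M_1|\le\varepsilon M$.

Under both hypotheses, set $\tau=10N^{-\eta}$ and $\theta_j=\tau\sqrt\rho\,d'_j$. Thus $|\theta_j\xi_i|\le\tau$. Without a subscript, $\theta\in\mathbb R^q$ denotes the hidden coordinates. The votes are generated as follows, independently given $(\xi,\theta)$.

- For visible $j$, the sign $z_{ij}=2\lambda_{ij}-1$ has conditional mean $\theta_j\xi_i$.
- For hidden $j$, let $\lambda_{ij}=\mathbf 1\{X_{ij}>0\}$, where $X=\xi\theta^\top+Z$ and $Z$ has independent standard Gaussian entries.

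Given $\theta$, this is a conditionally independent label model. The normal density exceeds $0.3$ on $[-\tau,\tau]$, so every LF has edge at least $0.3\,\theta_j/\sqrt{2\rho}\ge N^{-\eta}d'_j$. By Lemma 5, the model belongs to $\mathcal M(\rho,N^{-\eta}d)$ w.o.p. Let $\mathcal P_k$ be the law of the $n$ examples, averaged over $\theta$.

For a hidden coordinate, write $\nu=\mathbb E\theta_j^2$ and $\theta_{\max}=\tau\sqrt\rho\,\delta$. Since $\nu\le\theta_{\max}\mathbb E\theta_j$, Lemma 5 gives
$$\sqrt q\,\mathbb E\theta_j\le4\tau\sqrt{\rho F_3},\qquad \sqrt q\,\nu+\theta_{\max}^2\le5\tau^2\rho\,\delta\sqrt{F_3}.\tag{6}$$

### C.4 Removing the Learnable Part

Let $R=\lceil8/\eta\rceil$ and $\kappa=(2R+1)^{-1/2}$. For $t=1,\dots,R$, define
$$\alpha_t=\tau^{(t+2)/4}\sqrt{\rho F_3},\quad \beta_t=\tau^{t/4}\sqrt{n\rho F_1},\quad Y_t=\alpha_t\xi+g_t,\quad V_t=\beta_t\theta+g'_t.$$
Here $g_t$ and $g'_t$ are independent standard Gaussian vectors. The *transcript* $\mathcal T$ consists of the visible votes and all $Y_t,V_t$.

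The coefficients $\alpha_t,\beta_t$ are deterministic. Hence, given $\mathcal T$, all coordinates of $(\xi,\theta)$ are independent. Their posteriors have supports of size at most $\max\{2,q\}$ and can be sampled efficiently.

Call row $i$ *regular* if $|Y_{ti}|\le L$ for all $t$ and
$$\Big|\sum_{j\ge3,\text{ visible}}\theta_jz_{ij}\Big|\le L\Big(\sum_{j\ge3,\text{ visible}}\theta_j^2\Big)^{1/2}.$$
Call hidden column $j$ regular if $|V_{tj}|\le L$ for all $t$. By construction and (5),
$$\sum_{j\ge g,\text{ visible}}\theta_j^2=\tilde O(\tau^2\rho F_g),\qquad M\alpha_t=\tilde O(\tau^{3/4}),\qquad\beta_t\theta_{\max}\le\tau.\tag{7}$$
The conditional means in these regularity conditions are therefore negligible. Gaussian and Hoeffding tail bounds show that, under either hypothesis, all rows and columns are regular w.o.p.

Define the following posterior means, always using hypothesis 0:
$$a_t=\mathbb E_0[\xi\mid z,Y_1,\dots,Y_{t-1}],\qquad b_t=\mathbb E[\theta\mid V_1,\dots,V_t]\qquad(t\ge1).$$
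Set $a_0=0$ and $b_0=0$, and write $\Delta a_t=a_t-a_{t-1}$ and $\Delta b_t=b_t-b_{t-1}$. These are the same functions of $\mathcal T$ under both hypotheses.

**Lemma 6.** *If all rows and columns are regular, then $\|\Delta a_t\|\le\kappa\beta_t$ and $\|\Delta b_t\|\le\kappa\alpha_t$ for $t\le R$. Also, $\|a_{R+1}-a_R\|_\infty=\tilde O(1/N)$.*

*Proof.* We apply Lemma 3 a bounded number of times to each coordinate. By (5) and (7), every tilt below is $o(1)$. Posterior second moments therefore remain $O(1)$ for rows and $O(\nu)$ for columns.

The visible votes tilt $\xi_i$ by $\sum_j\log(1+\theta_jz_{ij}\xi_i)$. Its magnitude is at most
$$\Big(\Big|\sum_j\theta_jz_{ij}\Big|+M\sum_j\theta_j^2\Big)|\xi_i|=\tilde O\big(\tau\sqrt{\rho F_1}\big)|\xi_i|.$$
Hence $\|\Delta a_1\|=\tilde O(\tau^{3/4}\beta_1)$.

The observation $Y_{ti}$ tilts by $\alpha_tY_{ti}\xi_i-\alpha_t^2\xi_i^2/2$, of magnitude at most $2L\alpha_t|\xi_i|$. Thus $\|\Delta a_{t+1}\|_\infty=\tilde O(\alpha_t)$. For $t<R$, this gives $\|\Delta a_{t+1}\|=\tilde O(\tau^{1/4}\beta_{t+1})$. For $t=R$, use $\tau^{R/4}\le1/N$.

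Similarly, $V_{tj}$ moves the posterior mean of $\theta_j$ by $\tilde O(\beta_t\nu)$. By (5) and (6), the vector of these changes has norm
$$\tilde O(\beta_t\sqrt q\,\nu)=\tilde O\Big(\tau^{2+t/4}\sqrt{x\delta^2F_1}\sqrt{\rho F_3}\Big)=\tilde O(\tau^{3/2}\alpha_t).$$
The increment $\Delta b_1$ also includes the prior mean, whose norm is at most $4\tau^{1/4}\alpha_1$. Every positive power of $\tau$ overcomes the logarithmic factors. ∎

To define the next construction on every transcript, replace any increment that violates its norm bound by zero, and let $a_t,b_t$ for $t\le R$ be the resulting partial sums. W.o.p. this changes nothing.

**Lemma 7.** *There is an efficient randomized map from $\mathcal T$ to an $n\times q$ matrix $S$, the same under both hypotheses, such that*
$$S+(\xi-a_R)(\theta-b_R)^\top+\kappa Z_0=\xi\theta^\top+Z.$$
*Here $Z_0$ is a fresh standard Gaussian matrix, and $Z$ is standard Gaussian and independent of $(\xi,\theta,z)$.*

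*Proof.* Telescoping gives
$$\xi\theta^\top=\sum_{t=1}^R\Big[\Delta a_t(\theta-b_{t-1})^\top+(\xi-a_t)\Delta b_t^\top\Big]+(\xi-a_R)(\theta-b_R)^\top.\tag{8}$$
With fresh standard Gaussian matrices $Z_t,Z'_t$, let $S=\sum_t(A_t+B_t)$, where
$$A_t=\Delta a_t\,(V_t/\beta_t-b_{t-1})^\top+\big(\kappa^2I-\Delta a_t\Delta a_t^\top/\beta_t^2\big)^{1/2}Z_t,$$
$$B_t=(Y_t/\alpha_t-a_t)\,\Delta b_t^\top+Z'_t\big(\kappa^2I-\Delta b_t\Delta b_t^\top/\alpha_t^2\big)^{1/2}.$$
The norm bounds ensure that the square roots exist.

Expose $(\xi,\theta,z)$ first. Then expose $(g'_1,Z_1)$, $(g_1,Z'_1)$, $(g'_2,Z_2)$, and so on. The vector $\Delta a_t$ is determined before $(g'_t,Z_t)$. Given that past, the matrix
$$A_t-\Delta a_t(\theta-b_{t-1})^\top=\Delta a_t\,g_t'^\top/\beta_t+\big(\kappa^2I-\Delta a_t\Delta a_t^\top/\beta_t^2\big)^{1/2}Z_t$$
has independent $\mathcal N(0,\kappa^2)$ entries. The same holds for $B_t-(\xi-a_t)\Delta b_t^\top$, because $\Delta b_t$ is determined before $(g_t,Z'_t)$.

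These $2R$ matrices are therefore independent of each other and of $(\xi,\theta,z)$. Now use (8) and $(2R+1)\kappa^2=1$. ∎

### C.5 Comparing the Two Class Balances

**Lemma 8.** *The laws of $\mathcal T$ under the two hypotheses are within total variation $o(1)$. On a regular row, the posterior second moment of $\xi_i$ is $O(1)$ under either hypothesis, and*
$$\big|\mathbb E_1[\xi_i\mid\mathcal T]-\mathbb E_0[\xi_i\mid\mathcal T]\big|=\tilde O\big(\varepsilon\sqrt{\rho F_1F_2}\big).$$

*Proof.* Fix a regular row and drop its index. Relative to uniform signs and standard Gaussians, its likelihood at label value $u$ is
$$\Psi(u)=(1+\theta_1z_1u)(1+\theta_2z_2u)e^{\psi(u)},$$
$$\psi(u)=\sum_{j\ge3,\text{ visible}}\log(1+\theta_jz_ju)+\sum_t\big(\alpha_tY_tu-\alpha_t^2u^2/2\big).$$

Put $\omega_g=\tau^{3/4}\sqrt{\rho F_g}$. Then $\theta_1\le\omega_1$, $\theta_2\le\omega_2$, and $M\omega_1=\tilde O(\tau^{3/4})$. Regularity gives $\psi'(0)=\tilde O(\omega_3)$. On $|u|\le M$, (7) gives $\psi''=\tilde O(\omega_3^2)$ and $\psi'''=\tilde O(\omega_3^3)$. Integrating shows that $\psi'=\tilde O(\omega_3)$ and $\psi=o(1)$ there.

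Each of the first two factors of $\Psi$ has zero second derivative. The product rule therefore gives, on the same interval,
$$\Psi=1+o(1),\quad\Psi'=\tilde O(\omega_1),\quad\Psi''=\tilde O(\omega_1\omega_2),\quad\Psi'''=\tilde O(\omega_1\omega_2\omega_3).\tag{9}$$
The first estimate proves the second-moment claim.

For $1\le\mu\le M$, let $W$ be the centered variable supported on $\{\mu,-1/\mu\}$. Direct calculation gives, in divided-difference notation,
$$\mathbb E[W\Psi(W)]=\Psi[\mu,-1/\mu],\qquad\mathbb E\Psi(W)=1+\Psi[\mu,-1/\mu,0].$$
Differentiating a divided difference in a node repeats that node. A divided difference of order $r$ is at most $\sup|\Psi^{(r)}|/r!$ in magnitude. So the derivatives of these two expressions in $\mu$ are bounded by $\sup|\Psi''|$ and $\sup|\Psi'''|$, respectively.

As $\mu$ moves from $M_0$ to $M_1$, the expressions therefore change by $\tilde O(\varepsilon M\omega_1\omega_2)$ and $\tilde O(\varepsilon M\omega_1\omega_2\omega_3)$. Their ratio is the posterior mean. By (9), the numerator is $o(1)$ and the denominator is $1+o(1)$. This proves the bound on the means.

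The second expression is also the density of the row. The squared Hellinger distance between the two row laws is thus at most
$$\tilde O(\varepsilon^2M^2\omega_1^2\omega_2^2\omega_3^2)+e^{-\Omega(L^2)},$$
where the last term accounts for irregular rows. Summing over the $n$ independent rows and using (5) gives
$$\tilde O(\tau^{9/2}\varepsilon^2xF_1F_2F_3)+o(1)=o(1).$$
Finally, the vectors $V_t$ are independent of the rows and have the same law under both hypotheses. ∎

### C.6 Embedding a Planted Clique

**Proposition 2.** *There are polynomial-time randomized maps $\mathcal R_0,\mathcal R_1$ on instances covered by Conjecture 1 with the following properties. On a planted instance, the output of $\mathcal R_k$ is within total variation $o(1)$ of $\mathcal P_k$. On a null instance, the two outputs are within total variation $o(1)$ of each other.*

*Proof.* Put $\gamma=\eta/4$ and take
$$K_1=\lceil\sqrt n\,N^\gamma\rceil,\qquad K_2=\lceil\sqrt{q+1}\,N^\gamma\rceil,\qquad U_i=\lceil K_iN^\gamma\rceil.$$
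Apply Lemma 2 to every entry. Up to total variation $o(1)$, this gives a standard Gaussian matrix $G$ in the null case. In the planted case, $G$ has the additional mean $\chi_1\chi_2^\top/L$, where $\chi_1,\chi_2$ indicate the selected rows and columns.

**Drawing the Designs.** The map $\mathcal R_k$ samples $\mathcal T$ under hypothesis $k$ and computes $S$. It splits the $n$ examples as evenly as possible into $K_1$ blocks, allowing empty blocks.

For each block, it draws $U_1$ independent samples of the restriction of $\xi-a_R$ from the hypothesis-$k$ posterior. These samples are the columns of one block of a block-diagonal matrix $H_1\in\mathbb R^{n\times K_1U_1}$. In the same way, it builds $H_2\in\mathbb R^{q\times K_2U_2}$ from posterior samples of $\theta-b_R$.

Each $\chi_i$ selects one column per block, independently of the designs. Since the posterior is a product,
$$\xi'=a_R+H_1\chi_1,\qquad\theta'=b_R+H_2\chi_2$$
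is an exact posterior sample. Hence $(\mathcal T,S,\xi',\theta')$ has the same law as $(\mathcal T,S,\xi,\theta)$.

**Bounding $\|H_1\|\|H_2\|$.** Condition on a regular transcript. Each block of $H_1$ has $O(\sqrt n)$ rows and $O(\sqrt nN^{2\gamma})$ columns. Its entries are independent, with variance $O(1)$ and centered magnitude at most $2M$. By Lemmas 6 and 8, their means are $\tilde O(1/N+\varepsilon\sqrt{\rho F_1F_2})$.

Bound the centered part of each block by Lemma 4 and the mean part by its Frobenius norm. W.o.p.,
$$\|H_1\|^2=\tilde O(N^{2\gamma})\,\frac{\sqrt x+1+\varepsilon^2xF_1F_2}{\rho}.\tag{10}$$
The entries of $H_2$ are centered, with variance $O(\nu)$ and magnitude at most $\theta_{\max}$. Lemma 4 and (6) give
$$\|H_2\|^2=\tilde O(N^{2\gamma})\,\tau^2\rho\,\delta\sqrt{F_3}.$$
Multiplying and using (5),
$$\|H_1\|^2\|H_2\|^2=\tilde O(N^{4\gamma}\tau^2)\Big(\sqrt{x\delta^2F_3}+F_3+\varepsilon^2xF_1F_2F_3\Big)=\tilde O(N^{-\eta}).$$
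Thus $L\|H_1\|\|H_2\|\le\kappa$ w.o.p. If this inequality fails, the map returns an arbitrary data set.

**Assembling the Data.** Draw a centered Gaussian matrix $Z^\circ$ whose vectorization has covariance
$$\kappa^2I-L^2(H_1H_1^\top)\otimes(H_2H_2^\top)\succeq0.$$
Return the visible votes, together with the hidden votes obtained by thresholding
$$S+L\,H_1GH_2^\top+Z^\circ$$
at zero.

In the planted case, this matrix is $S+(\xi'-a_R)(\theta'-b_R)^\top+\kappa Z_0$, with $Z_0$ independent and standard Gaussian. Lemma 7 shows that the output has law $\mathcal P_k$, with standardized labels $\xi'$, up to total variation $o(1)$.

In the null case, the matrix is $S+\kappa Z_0$. The output is then the same randomized function of $\mathcal T$ for both values of $k$. Lemma 8 completes the proof. ∎

### C.7 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** For $0<\varepsilon\le1$, an estimate with relative error below $\varepsilon/4$ distinguishes class balances $\rho$ and $(1+\varepsilon)\rho$ by comparison with $(1+\varepsilon/2)\rho$. If the estimator succeeds with probability above $2/3$ on every model, this test has advantage above $1/3$.

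First take two models in the class with the same class-conditional vote laws and $\varepsilon=(n\rho)^{-1/2}/4$. By Pinsker's inequality, even their labeled samples are within total variation $\varepsilon\sqrt{n\rho}=1/4$. This proves the lower bound $(n\rho)^{-1/2}/16$ without any conjecture.

If the triple stalls, take $\varepsilon=\min\{1,(xE_1(m)E_2(m)E_3(m))^{-1/2}\}$, which satisfies (4). A successful estimator would distinguish $\mathcal P_0$ from $\mathcal P_1$ with advantage $1/3-o(1)$. By Proposition 2, composing the test with one of $\mathcal R_0,\mathcal R_1$ would distinguish planted from null instances with advantage $1/6-o(1)$. Under Conjecture 1, this is possible for only finitely many $N$. ∎

**Proof of Theorem 3.** Suppose that, for a constant $c>0$ and infinitely many $N$, a learner has expected balanced accuracy at least $1/2+c$ on every model in the class.

*Enlarging the sample.* Put
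$$n^\circ=\lceil N^\eta\max\{n,\rho^{-2}\}\rceil,\qquad d^\circ=N^{-\eta/2}d,\qquad N^\circ=n^\circ p.$$
Then $N\le N^\circ\le N^3$ and $x^\circ:=n^\circ\rho^2\ge N^\eta$. If $m<p$, the quantity tested at index $m+1$ for the new triple is at most
$$2N^{-\eta}\max\{x,1\}\,d_{m+1}^2E_1(m+1)\le4N^{-\eta}L^3<1.$$
So $(n^\circ,\rho,d^\circ)$ has reach at most $m$, and it stalls.

Apply $\mathcal R_0$ to this triple, with $\varepsilon=0$ and exponent $\eta/6$. Its models have class balance exactly $\rho$ and lie in $\mathcal M(\rho,N^{-\eta}d)$ w.o.p. Equation (10) and Lemma 6 give
$$\|H_1\|^2=\tilde O(N^{\eta/4})\frac{\sqrt{x^\circ}}\rho=\tilde O(N^{-\eta/4})\,n^\circ\rho,\qquad\|a_R\|\le\sum_t\beta_t=o\big(\sqrt{n^\circ\rho}\big).$$

*Building a test.* Start from a clique instance with one extra column part. Gaussianize that part, but withhold it from $\mathcal R_0$. Train the learner on the first $n$ output examples. Let $\hat y\in\{0,1\}^{n^\circ}$ be zero on those examples and equal to the classifier's predictions on the rest. Put $f=H_1^\top\hat y$. Declare the instance planted if some withheld column $g$ satisfies $f^\top g>L\|f\|$.

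In the null case, the withheld columns are standard Gaussian and independent of $f$, up to negligible total variation. The test accepts with probability $o(1)$.

In the planted case, the classifier has expected edge at least $2c-o(1)$. Its edge is therefore at least $c$ with probability at least $c-o(1)$. Condition on the model and on such a classifier. On the remaining examples, the products $\hat y_i\xi'_i$ are independent, with mean at least $c\sqrt{\rho(1-\rho)}$ and variance at most one. Since $n^\circ\rho\to\infty$, Chebyshev's inequality gives $\hat y^\top\xi'\ge cn^\circ\sqrt\rho/4$ with probability $1-o(1)$. Consequently,
$$f^\top\chi_1=\hat y^\top(\xi'-a_R)\ge cn^\circ\sqrt\rho/5,\qquad\|f\|\le\|H_1\|\sqrt{n^\circ}=\tilde O(N^{-\eta/8})\,n^\circ\sqrt\rho.$$

For the withheld planted column, $f^\top g/\|f\|$ is Gaussian with variance one and mean at least $N^{\eta/8-o(1)}$. The test thus accepts with probability at least $c-o(1)$, contradicting Conjecture 1. ∎

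## D Discussion

**Limitation.** Theorems 2 and 3 are conditional, and we do not derive Conjecture 1 from the ordinary planted clique conjecture. An assumption of this kind is natural here, because the bipartite planted clique distribution of Feldman et al. (2017) is itself a label model with a rare class.

Optimality is with respect to the class balance and the edge profile. Our hard LFs fire about half the time, so an additional promise of very high precision could permit better rates. We have not optimized the logarithmic factors, and we report no experiments.

**Societal Impact.** When a rare class corresponds to a small population, a failure of weak supervision to find it is not evidence of its absence. The votes can determine the class almost perfectly while efficient methods still miss it.
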